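# Backward-stable training in tensor Tucker format: subpolynomial ranks for bounded analytic activations with weight decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a layer in Tucker format saves memory. However, the standard error bounds assume that the gradient is almost tangent to the low-rank manifold, and they deteriorate for small learning rates and long runs. We give a deterministic training method that needs no tangency assumption and uses one backward pass per step. We bound its backward error, the distance between the compressed weights and the dense weights obtained by accumulating the same gradients without truncation. With weight decay and bounded forward and backward signals, this error is $O(r^{-1/2})$ at rank $r$ for all time.

Our main result concerns deep convolutional networks in mean-field scaling, with weight decay, a bounded analytic activation such as tanh, bounded inputs and a smooth Lipschitz loss. From a low-rank initialization with no dominant channel, the backward error is $O(r^{-q})$ for every $q$, uniformly in time, learning rates, widths, batch size and data. In this setting, rank $\varepsilon^{-o(1)}$ suffices to follow dense SGD to accuracy $\varepsilon$ on a bounded time interval. With independent minibatches, rank $\operatorname{polylog}(1/\varepsilon)$ suffices to reach $\varepsilon$-stationarity of the dense loss at the usual SGD rate. For ReLU, no method attains the superpolynomial bound.

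## 1 Introduction

A convolutional kernel with $n$ input and $n$ output channels has order $n^2$ entries. At Tucker rank $r$ in the two channel modes, it has order $nr$. To benefit from this during training, one must update the factors without forming the kernel.

Zangrando, Schotthöfer, Ceruti, Kusch and Tudisco [1] do so with their method TDLRT, which augments the bases, updates the core and truncates. They bound its distance from the dense gradient flow by $c_1\varepsilon+c_2\lambda+c_3\tau/\lambda$, where $\lambda$ is the learning rate and $\tau$ the truncation tolerance [1, Theorem 3.3]. Two gaps separate this bound from a guarantee that compression works:

1. The quantity $\varepsilon$, the distance of the gradient from the tangent space, is small only by hypothesis. The discussion in [1] leaves open why good networks of low Tucker rank should exist at all.
2. Truncation errors accumulate. The tolerance must shrink with the learning rate and with the length of the run, and nothing then bounds the ranks.

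We close both gaps for a class of deep nonlinear networks, by changing the basis update and the truncation. It would not be enough to show that dense training has low rank, because a compressed run can separate from the dense one exponentially fast. We show that the compressed run keeps its own signals close to low rank, and that its errors feed back into this property with a gain below one. Our contributions are:

- We design a Tucker training method with a **computable bound on the accumulated truncation error**. For any architecture with bounded signals and weight decay, the bound is $O(r^{-1/2})$ for all time (Theorem 2.1).
- For convolutional networks with a bounded analytic activation, weight decay and the initialization of Section 3, we prove that the accumulated error **decays faster than every power of $r$**, uniformly in time (Theorem 3.1). The data need only be bounded.
- For these networks we obtain **approximation** of dense SGD on bounded time intervals at subpolynomial rank. With independent minibatches we obtain **convergence** to approximate stationarity of the dense loss at polylogarithmic rank (Theorems 3.2 and 3.3).

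### 1.1 Related work

The error analysis of dynamical low-rank training and integration assumes a small normal component of the gradient [1, 2, 3]. Thresholding and randomized integrators avoid tangent projections [4, 5, 6], and those of [4, 5] have ranks comparable to the best approximation ranks of the exact solution. These results concern finite time intervals and take the compressibility of the solution as given.

Galanti et al. [7] show that SGD with weight decay $\omega$ has $\varepsilon$-rank of order $bP\log(1/\varepsilon)/(\lambda\omega)$, for batch size $b$ and $P$ image patches. Our ranks do not depend on $b$, $P$ or $\lambda$. The rank bound of [8] requires clustered features, and [9] studies low-dimensional updates in smooth fully connected networks. Wang et al. [10] compress a layer to polylogarithmic width, assuming analyticity of the training map. Their exponent is the number of weights per neuron, and they leave the scaling for deep networks open.

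Several of our tools are borrowed. The covariance sketch, and the second inequality of Theorem 2.1, are those of Frequent Directions [11]. That sketch has been used for matrix products [12, 13] and, with discounting, for preconditioning [14]. The untruncated companion sequence is familiar from error feedback [15], although we never store it. Lemma C.1 builds on the idea that holomorphic maps nearly preserve Kolmogorov widths [16], and Lemma D.1 is a Lyapunov–Schmidt reduction.

## 2 Backward-stable training in Tucker format

We write $\operatorname{Mat}_i$ for the mode-$i$ unfolding, $\times_i$ for the mode product, $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. For a positive semidefinite $M$, let $\operatorname{tail}_k(M)$ be the sum of all but its $k$ largest eigenvalues. Given weight decay $\omega>0$ and learning rates $0<\lambda_t\le1/\omega$, set
$$\rho_t=1-\lambda_t\omega,\qquad \rho_{k,t}=\prod_{k\le i<t}\rho_i,\qquad w_{k,t}=\lambda_k\rho_{k+1,t},\qquad T_t=\omega\sum_{k<t}\lambda_k .$$
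Note that $\sum_{k<t}w_{k,t}\le1/\omega$.

Let $W_t$ be a compressed weight tensor of order $d$, and let $G_t$ be its minibatch gradient in the compressed network. Define the dense companion
$$\bar W_0=W_0,\qquad \bar W_{t+1}=\rho_t\bar W_t-\lambda_tG_t. \tag{1}$$
We call $\|W_t-\bar W_t\|$ the *backward error*. If it is always at most $\varepsilon$, then $\bar W_t$ is a dense SGD run whose gradients are evaluated within $\varepsilon$ of its iterates.

### 2.1 Truncation driven by the signals

Backpropagation delivers the gradient as an average of outer products,
$$G_t=\frac1N\sum_{\nu=1}^N x_1^{t,\nu}\otimes\cdots\otimes x_d^{t,\nu}. \tag{2}$$
For a convolution with $s$ offsets, the terms are $\delta(p)\otimes h(p+\alpha)\otimes s\,e_\alpha$, one for each sample, pixel $p$ and offset $\alpha$. Here $h$ is the input of the layer and $\delta$ is the backpropagated signal.

Fix a set $I$ of modes to compress, and write
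$$W_t=\rho_{0,t}W_0+Y_t,\qquad Y_t=\mathcal C\times_{i\in I}U_i .$$
The tensor $W_0$ is frozen. For each $i\in I$ we keep a positive semidefinite sketch $S_i$, whose range has the orthonormal basis $U_i$, and a scalar $\Delta_i$. Initially $Y$, $S_i$ and $\Delta_i$ are zero.

**Algorithm 1: one training step at rank $r$.**

1. Backpropagate at $W_t$ to obtain the vectors in (2).
2. Multiply $Y$ and all $S_i$ and $\Delta_i$ by $\rho_t$.
3. Split the terms of (2) into groups of at most $r$. For each group:
   - *Augment.* Add the vectors $x_i^{t,\nu}$ of the group to the bases. For each term, subtract $\frac{\lambda_t}{N}\bigotimes_jx_j^{t,\nu}$ from $Y$, and add $\frac{\lambda_t}{N}x_i^{t,\nu}(x_i^{t,\nu})^\top$ to each $S_i$.
   - *Filter.* For each $i\in I$ in turn, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S_i$, padded with zeros, and let $\mu=\mu_{r+1}$. Let $\Gamma$ have the same eigenvectors, with eigenvalue $(1-\mu/\mu_l)_+$ if $\mu_l>0$ and $0$ otherwise. Set
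   $$Y\leftarrow Y\times_i\Gamma,\qquad S_i\leftarrow\Gamma S_i,\qquad\Delta_i\leftarrow\Delta_i+\mu .$$

After filtering, $S_i$ and $\operatorname{Mat}_i(Y)$ have rank at most $r$. The singular values of the weights play no role in the truncation. Define
$$M_{i,t}=\sum_{k<t}w_{k,t}\operatorname*{avg}_\nu\,x_i^{k,\nu}(x_i^{k,\nu})^\top,\qquad \pi_{i,t}=\sum_{k<t}w_{k,t}\operatorname*{avg}_\nu\prod_{j\ne i}|x_j^{k,\nu}|^2 .$$

**Theorem 2.1 (Certificate).** *For every sequence of gradients (2), every $t$ and every $0\le k\le r$,*
$$\|W_t-\bar W_t\|\le\sum_{i\in I}\sqrt{\pi_{i,t}\,\Delta_{i,t}},\qquad \Delta_{i,t}\le\frac{\operatorname{tail}_k(M_{i,t})}{r+1-k}.$$
*In particular, if all vectors in (2) have norm at most one, the backward error never exceeds $|I|/(\omega\sqrt{r+1})$.*

The proof is in Appendix A. The first bound can be evaluated during training, which suggests a **rank-adaptive variant** with tolerance $\tau$. Each compressed mode has its own rank $2^j$, starting from $j=1$. It records the part of $\Delta_i$ accumulated since that rank last changed. If a filter step would raise this part above $\tau^2/j^2$, the rank is doubled and the step is attempted again. Thus $\Delta_i\le2\tau^2$ at all times.

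### 2.2 Computational complexity

All operations are performed in the augmented bases, which have at most $2r$ columns. Let $\#\mathcal C$ be the size of the augmented core. Apart from $W_0$ and the backpropagation tape, the memory is $O(r\sum_{i\in I}n_i+\#\mathcal C)$.

Each group requires one QR factorization and one eigendecomposition of order at most $2r$ per compressed mode. For fixed $d$, the amortized work per term of (2) is therefore also $O(r\sum_{i\in I}n_i+\#\mathcal C)$. For a convolution, memory and work are linear in the number of channels.

## 3 Convergence and approximation analysis

Consider a network of depth $L\ge2$ with kernels $\theta=(W^1,\dots,W^L)$. Each kernel consists of $s$ matrices $W^\ell_\alpha\in\mathbb R^{n_\ell\times n_{\ell-1}}$. On a finite pixel grid with zero padding, let $h^0=x$ and
$$a^\ell(p)=\sum_\alpha W^\ell_\alpha h^{\ell-1}(p+\alpha),\qquad h^\ell(p)=n_\ell^{-1/2}\,\sigma\big(n_\ell^{1/2}a^\ell(p)\big).$$
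The output is the average of $a^L$ over the pixels. This is the mean-field, or maximal-update, scaling [17] in normalized units. Fully connected networks correspond to one pixel and $s=1$.

We apply Algorithm 1 to every kernel, compressing the modes indexed by hidden channels. We write $\bar\theta_t$ for the companions (1), and assume throughout:

- The activation $\sigma$ is real analytic on $\mathbb R$, and $\sigma,\sigma',\sigma''$ are bounded. Examples are tanh, the sigmoid and erf.
- The inputs satisfy $|x(p)|\le1$.
- The gradient of each sample loss with respect to the output is bounded by $B$ and is $B$-Lipschitz. Cross-entropy qualifies.
- The initial matrices $W^\ell_\alpha$ have spectral norm at most $B$.

Channel $j$ of hidden layer $\ell$ has the *channel vector*
$$z_j(\theta)=(u_j,v_j)=\sqrt{n_\ell}\,\big(W^\ell(j,:,:),\ W^{\ell+1}(:,j,:)\big).$$
We call $\theta_0$ *spread* if all its channel vectors have norm at most $B$. We say it has *rank $r_0$* if its ranks in the hidden channel modes are at most $r_0$. Bounded cores with $r_0$ factor columns and factor entries $O(n_\ell^{-1/2})$ give both properties. Every $\theta_t$ then has ranks at most $r+r_0$ in these modes.

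Constants $c,C,m>0$ depend only on $\sigma,L,s,B,\omega$, and on $q$ and $r_0$ in statements where those appear. They do not depend on the widths, the input dimension, the image size, the data, the batch size, the learning rates or $t$.

**Theorem 3.1 (Backward error for all time).** *Let $q>0$. The following hold for every sequence of minibatches, all learning rates $\lambda_t\le1/\omega$, all $r\ge1$ and all $t$.*

*(a) If $\theta_0$ is spread and has rank $r_0$, then*
$$\|\theta_t-\bar\theta_t\|\le Cr^{-q}.$$

*(b) Without these two conditions on $\theta_0$,*
$$\|\theta_t-\bar\theta_t\|\le Cr^{-q}+Cr^{-1/2}\min\{1,\ e^{-T_t/4}\|\theta_0\|\}.$$

*(c) For $\theta_0$ as in (a) and $0<\tau\le1$, the rank-adaptive variant has backward error at most $C\tau$, and its ranks never exceed $C\tau^{-1/q}$.*

Part (b) covers dense random initializations of bounded spectral norm. Part (a) yields a counterpart of [1, Theorem 3.3] with no tangency hypothesis and no term $\tau/\lambda$.

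**Theorem 3.2 (Approximation).** *Let $\theta_0$ be spread and of rank $r_0$. Let $\theta^\circ_t$ be dense SGD from $\theta_0$ with the same weight decay, learning rates and minibatches. For every $q>0$,*
$$\|\theta_t-\theta_t^\circ\|\le Ce^{\Lambda T_t}r^{-q},$$
*where $\Lambda$ depends only on $\sigma,L,s,B,\omega$. The same bound holds for the difference of the outputs on every input with $|x(p)|\le1$.*

For optimization, the dependence on the rank is stronger. Let $\mathcal L$ be the mean loss on a finite training set, and let $\mathcal L_\omega=\mathcal L+\frac\omega2\|\cdot\|^2$.

**Theorem 3.3 (Convergence).** *Let $\theta_0$ be spread. Let the learning rates be deterministic, and let the minibatches be drawn independently and uniformly. Then, for all $r,t\ge1$,*
$$\frac{\sum_{k<t}\lambda_k\,\mathbb E\|\nabla\mathcal L_\omega(\theta_k)\|^2}{\sum_{k<t}\lambda_k}\le C\,\frac{1+\sum_{k<t}\lambda_k^2}{\sum_{k<t}\lambda_k}+C\exp(-cr^{1/m}).$$

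The gradient here is the full one, with no projection. The left side is at most $\varepsilon^2$ after $O(\varepsilon^{-4})$ steps of suitable size, at rank $O(\log^m(1/\varepsilon))$. By comparison, [1, Theorem 3.2] controls the core gradient and assumes summable truncation errors.

**Proposition 3.4 (Lower bounds).**

*(a) For every $r$, there are unit vectors in (2) for which every method of rank $r$ has backward error at least $1/(2\omega\sqrt r)$.*

*(b) For every $r$, there is a two-layer ReLU network, with a spread initialization of rank two, whose first dense step lies at distance at least $1/(12\omega r)$ from every network of rank $r$.*

Thus the worst-case rate in Theorem 2.1 is optimal, and no method satisfies Theorem 3.1(a) or 3.2 for ReLU. The proofs are in Appendices B–E.

## 4 Discussion and limitations

For the networks of Section 3, the low-rank structure assumed in [1] follows from weight decay and smoothness, and an algorithm with memory linear in the width can exploit it for an unlimited time. The results concern Algorithm 1 and make no claim about unmodified TDLRT.

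Only the backward error is uniform in time. The forward bound retains an exponential factor, and Theorem 3.3 gives first-order stationarity only. The constants of Theorem 2.1 are explicit, but those of Section 3 grow very quickly with $L$, $1/\omega$ and $q$, so they do not predict practical ranks. A dense initialization must be stored or regenerated. Section 3 does not cover momentum, normalization layers or unbounded activations. We report no experiments.

## Appendix A. Proof of Theorem 2.1

Fix $i\in I$. For a tensor $X$ and a positive semidefinite $S$, define
$$\Phi(X,S)=\sup_Z\ \big(2\langle\operatorname{Mat}_iX,Z\rangle-\langle Z,SZ\rangle\big).$$
This equals $\|(S^\dagger)^{1/2}\operatorname{Mat}_iX\|^2$ if the columns of $\operatorname{Mat}_iX$ lie in the range of $S$, and is infinite otherwise. As a supremum of linear functions of $(X,S)$, it is jointly subadditive and positively homogeneous.

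A mode-$i$ filter removes $Y\times_i(\mathrm{Id}-\Gamma)$ from $Y$ and $(\mathrm{Id}-\Gamma)S_i$ from $S_i$. Collect these pieces in $E_i$ and $R_i$, and multiply both by $\rho_t$ in step 2. After each training step,
$$\bar W_t-W_t=\sum_{i\in I}E_i,\qquad S_i+R_i=M_{i,t}.$$
We claim that
$$\Phi(Y,S_i)+\Phi(E_i,R_i)\le\pi_{i,t}. \tag{3}$$
There are four operations to check.

- Step 2 multiplies the left side by $\rho_t$.
- Adding a term of weight $w=\lambda_t/N$ increases it by at most $\Phi(-w\bigotimes_jx_j,\ wx_ix_i^\top)\le w\prod_{j\ne i}|x_j|^2$.
- A filter in another mode multiplies $\operatorname{Mat}_iY$ on the right by a contraction, and so cannot increase it.
- For a mode-$i$ filter, let $y$ be the row of $\operatorname{Mat}_iY$ along an eigenvector of $S_i$ with eigenvalue $\mu_l>0$ and filter value $\gamma$. The retained and removed parts contribute $\gamma|y|^2/\mu_l$ and $(1-\gamma)|y|^2/\mu_l$ to their respective values of $\Phi$. These sum to the original contribution. By subadditivity, merging the removed part into $(E_i,R_i)$ causes no increase.

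This proves (3). Its finiteness also shows that $Y$ is representable in the basis $U_i$.

Each piece removed from $S_i$ has eigenvalues $\min(\mu_l,\mu)$, so $R_i\preceq\Delta_i\,\mathrm{Id}$. Hence $\|E_i\|^2\le\Delta_i\Phi(E_i,R_i)\le\Delta_i\pi_{i,t}$, which gives the first inequality.

Let $Q$ be an orthogonal projector of corank at most $k$. Each removed piece has trace at least $(r+1)\mu$ and spectral norm at most $\mu$, so its trace against $Q$ is at least $(r+1-k)\mu$. Therefore
$$(r+1-k)\Delta_i\le\operatorname{tr}(QR_i)\le\operatorname{tr}(QM_{i,t}).$$
Minimizing over $Q$ gives the second inequality. The last assertion is the case $k=0$. ∎

The first inequality holds unchanged for the adaptive variant. Apply the trace argument to the pieces removed at the current rank, together with a rejected filter step. Earlier pieces are positive semidefinite and can be dropped. So a doubling from $r=2^j$ during step $t$ implies
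$$\frac{\tau^2}{j^2}<\frac{\operatorname{tail}_k(M_{i,t+1})}{r+1-k}\qquad\text{for all }k\le r. \tag{4}$$

## Appendix B. The channel equation

Let $\delta^\ell(p)$ be the gradient of a sample loss with respect to $a^\ell(p)$, multiplied by the number of pixels and extended by zero outside the grid. Call parameters *bounded* if all $W_\alpha^\ell$ have spectral norm at most $C$. We always have $|h^\ell(p)|\le C$. At bounded parameters, backpropagation also gives $|\delta^\ell(p)|\le C$, so the gradients have Frobenius norm at most $C$.

**Lemma B.1.** *The parameters $\theta_t$, $\bar\theta_t$ and $\theta_t^\circ$ are bounded, for fixed or adaptive ranks.*

*Proof.* We have $|\delta^L(p)|\le B$. Suppose $|\delta^\ell(p)|\le C$ along a run. Step $k$ adds terms of total spectral norm at most $C\lambda_k$ to each matrix of layer $\ell$, and filters are contractions. These matrices therefore have norm at most $B+C\sum_kw_{k,t}\le C$. This bounds $\delta^{\ell-1}$, and we conclude by downward induction on $\ell$. ∎

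Fix a hidden layer $\ell$ and put $n=n_\ell$. For each sample and pixel, let
$$\xi=(h^{\ell-1}(p+\alpha))_\alpha,\qquad\eta=(\delta^{\ell+1}(p-\alpha))_\alpha .$$
At bounded parameters, $|\xi|,|\eta|\le H$ for a constant $H$. For $z=(u,v)$, define
$$g(z;\xi,\eta)=(g_1,g_2)=\big(\sigma'(u\cdot\xi)\,v\cdot\eta,\ \sigma(u\cdot\xi)\big).$$
The chain rule gives
$$\big(\delta_j^\ell(p),h_j^\ell(p)\big)=n^{-1/2}g(z_j;\xi,\eta). \tag{5}$$
Consequently the $j$-th channel vector of the gradient is $F(z_j)$, where
$$F(z)=Ag(z),\qquad A(f_1,f_2)=\operatorname{avg}\,(f_1\xi,\ f_2\eta).$$
The average runs over samples and pixels, and $A$ acts on pairs of functions with the corresponding $L^2$ norm. Its Hilbert–Schmidt norm is at most $\sqrt2H$. The field $F$ depends on the whole network, but it is the same for every channel of the layer. Its two components satisfy
$$|F^u(z)|\le C|v|,\qquad|F^v(z)|\le C. \tag{6}$$
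Since $\sigma'$ and $\sigma''$ are bounded, for all $z$ and $z'=(u',v')$,
$$|g(z)-g(z')|+|F(z)-F(z')|\le C(1+|v'|)\,|z-z'|. \tag{7}$$
We will also use $\frac1n\sum_j|z_j(\theta)|^2\le\|\theta\|^2$.

Call bounded parameters *regular* if $|v_j|\le C$ for all channels of all hidden layers. This is a convex condition. If $\theta_0$ is spread, then $\bar\theta_t$ and $\theta^\circ_t$ are regular by (6).

**Lemma B.2.** *If $\theta$ is bounded and $\theta'$ is regular, their outputs and their sample gradients differ by at most $C\|\theta-\theta'\|$.*

*Proof.* The map $a\mapsto n^{-1/2}\sigma(n^{1/2}a)$ is Lipschitz uniformly in $n$. Upward induction gives the bound for all $a^\ell(p)$, all $h^\ell(p)$ and the output, and hence for $\delta^L$.

Write $\delta^\ell=\sigma'(\sqrt n\,a^\ell)\odot b$, where $b_j=n^{-1/2}v_j\cdot\eta$, and use primes for the signals of $\theta'$. Then
$$|\delta^\ell-\delta'^{\,\ell}|\le C|b-b'|+C\sqrt n\,\max_j|b'_j|\,|a^\ell-a'^{\,\ell}|.$$
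Regularity gives $\sqrt n\max_j|b_j'|\le C$. Since $b=\sum_\alpha(W_\alpha^{\ell+1})^\top\delta^{\ell+1}(p-\alpha)$, downward induction bounds all differences of the $\delta^\ell(p)$. The gradients are averages of outer products of these bounded signals. ∎

## Appendix C. Proof of Theorem 3.1

The increments of $T_t$ are at most one. We will repeatedly use the resulting bounds
$$\rho_{k,t}\le e^{-(T_t-T_k)},\qquad w_{k,t}\le e\lambda_ke^{-(T_t-T_k)},\qquad\sum_k\lambda_ke^{-|T_t-T_k|/4}\le C. \tag{8}$$

### C.1 Thin sets

Let $q\in\{0,\frac12,1,\dots\}$. For an operator $D$ between Hilbert spaces, let $|D|_0$ be the operator norm. For $q>0$, let $|D|_q=(\sum_k\operatorname{sv}_k(D)^{1/q})^q$, where $\operatorname{sv}_k$ are the singular values. Thus $|D|_{1/2}$ is the Hilbert–Schmidt norm and $|D|_1$ is the nuclear norm.

A set is *$q$-thin* if it lies in $D\mathbb B$, where $\mathbb B$ is the unit ball and $|D|_q\le C$. In every statement below, the constant in the conclusion depends only on those in the hypotheses and on the fixed parameters. We use three facts.

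**(T1)** A $q$-thin set lies within $Ck^{-q}$ of a subspace of dimension at most $k$, because $\operatorname{sv}_k(D)\le|D|_qk^{-q}$.

**(T2)** We have $|D^{\otimes i}|_q=|D|_q^i$, and Hölder's inequality $|D_1D_2|_{q+1}\le|D_1|_1|D_2|_q$ holds [18].

**(T3)** If $K_0,K_1,\dots$ are uniformly $q$-thin and $0\le c_i\le2^{-i}$, then $\sum_ic_iK_i$ is $q$-thin. So is a sum or union of boundedly many $q$-thin sets.

To see (T3), note that the sum lies in $D\mathbb B$ for the block row $D=[\sqrt{2c_i}\,D_i]_i$. The case $q=0$ is immediate. For $q\ge\frac12$, use $\operatorname{tr}(X+X')^\gamma\le\operatorname{tr}X^\gamma+\operatorname{tr}X'^{\gamma}$ for positive operators and $0<\gamma\le1$ [18]. With $\gamma=1/(2q)$, it gives $|D|_q^{1/q}\le\sum_i(2c_i)^{1/(2q)}|D_i|_q^{1/q}$. A union of sets $D_i\mathbb B$ lies in their sum.

### C.2 One time window

Fix a hidden layer, and let $F_k=A_kg$ be its field at step $k$ of the compressed run. A *window* is an interval of steps $[a,b)$ with $T_b-T_a\le2$. On a window, define
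$$\phi_a(z)=z,\qquad\phi_{k+1}=\rho_k\phi_k-\lambda_kF_k(\phi_k),$$
$$\Psi(z)=\phi_b(z)-\rho_{a,b}z=-\sum_{a\le k<b}w_{k,b}F_k(\phi_k(z)).$$
By (6), orbits that start in a bounded set stay uniformly bounded.

**Lemma C.1.** *Let $K$ be $q$-thin.*

*(i) If $q\ge\frac12$, there is a map $\Theta$ from $K$ to a Hilbert space, with $(q-\frac12)$-thin range and the following property. For all $k\in[a,b)$ and $|\xi|,|\eta|\le H$, each component of $g(\phi_k(z);\xi,\eta)$ has the form $\langle\zeta,\Theta(z)\rangle$ on $K$, with $|\zeta|\le C$.*

*(ii) The set $\Psi(K)$ is $(q+\frac12)$-thin.*

*Proof.* (i) We first expand around a centre $z^*$ with $|z^*|\le C$. For a series $f(x)=\sum_{i\ge0}f_ix^{\otimes i}$ with linear maps $f_i$, put $[f]=\sum_{i\ge1}\varrho^i|f_i|_0$. On scalar series, multiplied by tensoring their coefficients, $|f_0|+[f]$ is submultiplicative.

The Taylor coefficients of $\sigma$ and $\sigma'$ grow at most geometrically, uniformly on compact intervals. Substitute a vector series $f$ with bounded $f_0$ into these expansions. We obtain constants $\beta,C_1>0$, independent of $\varrho$, such that $[f]\le\beta$ implies
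$$[g_1(f)],\ [g_2(f)],\ [F_k(f)]\le C_1[f].$$
Start from $f=z^*+x$, for which $[f]=\varrho$. Step $k$ multiplies $[f]$ by at most $1+C_1\lambda_k$. With $\varrho=\beta e^{-2C_1/\omega}$, the condition $[f]\le\beta$ holds throughout the window. Each function $\psi$ in the statement therefore satisfies
$$\psi(z^*+x)=\sum_{i\ge0}\big\langle\zeta_i,(x/\varrho)^{\otimes i}\big\rangle\quad\text{for }|x|\le\varrho,\qquad\sum_i|\zeta_i|\le C. \tag{9}$$

Next we cover $K\subset D\mathbb B$ by small cells. Let $\Pi$ project onto the first $p$ right singular vectors of $D$. Take a $p^{-1/2}$-net of the unit ball of its range, of size bounded in terms of $p$. As $y^*$ runs over the net, the cells
$$Dy^*+D'\mathbb B,\qquad D'=\sqrt2\,D\,(p^{-1/2}\Pi+\mathrm{Id}-\Pi),$$
cover $K$. We have $|D'|_0\le Cp^{-1/2}$ and $|D'|_q\le C$. For a large constant $p$, it follows that
$$|D'|_{q-1/2}\le|D'|_0^{1/(2q)}\,|D'|_q^{1-1/(2q)}\le\varrho/2 .$$

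Assign each $z\in K$ to one cell, with centre $z^*=Dy^*$. Define $\Theta(z)=\bigoplus_{i\ge0}((z-z^*)/\varrho)^{\otimes i}$, using orthogonal copies of the target space for different cells. The image of one cell lies in $\sum_i2^{-i}(2D'/\varrho)^{\otimes i}\mathbb B$. By (T2) and (T3), the range of $\Theta$ is $(q-\frac12)$-thin. The representation follows from (9).

(ii) If $q=0$, the functions $g(\phi_k(z))$ are uniformly bounded. Hence $\Psi(K)\subset C[\sqrt{w_{k,b}}\,A_k]_k\,\mathbb B$, and this block row has bounded Hilbert–Schmidt norm.

If $q\ge\frac12$, insert (i) into the formula for $\Psi$. This gives $\Psi=\mathcal N\Theta$, where $\mathcal N$ is a combination of bounded rank-one operators with total weight at most $C$. Thus $|\mathcal N|_1\le C$, and (T2) applies. ∎

### C.3 The channels stay near thin sets

For one channel, write $z_t=z_j(\theta_t)$, $\bar z_t=z_j(\bar\theta_t)$ and $e_t=z_t-\bar z_t$. Then
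$$\bar z_{t+1}=\rho_t\bar z_t-\lambda_tF_t(\bar z_t+e_t).$$
For parts (a) and (c) of the theorem, let $K^{\rm in}$ be the ball of radius $B$ in the span of the initial channel vectors. This span has dimension at most $2r_0$. For part (b), let $K^{\rm in}=\{0\}$. In both cases $K^{\rm in}$ is $q$-thin for every $q$. Set
$$d_t=e^{-T_t/2}\operatorname{dist}(z_0,K^{\rm in})+\sum_{k<t}\lambda_ke^{-(T_t-T_k)/2}|e_k|.$$
Note that $d_k\le e^{(T_t-T_k)/2}d_t$ for $k\le t$.

**Lemma C.2.** *For every $q$ there are uniformly $q$-thin sets $K_t$, common to all channels of the layer, with $\operatorname{dist}(\bar z_t,K_t)\le Cd_t$.*

*Proof.* By (6) and (8), we have $|\bar v_t|\le C+d_t$, and then
$$|\bar u_t|\le C+d_t+C\sum_{k<t}w_{k,t}\big(|\bar v_k|+|e_k|\big)\le C+Cd_t .$$
This is the case $q=0$.

Assume the claim for $q$, with closed sets $K_t$. On a window $[a,b)$, choose $\hat z\in K_a$ with $|\bar z_a-\hat z|\le Cd_a$. The orbit $\phi_k=\phi_k(\hat z)$ is bounded, so (7) gives
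$$|\bar z_{k+1}-\phi_{k+1}|\le(1+C\lambda_k)|\bar z_k-\phi_k|+C\lambda_k|e_k|.$$
Gronwall's inequality on the window yields
$$|\bar z_k-\phi_k(\hat z)|\le Cd_b\qquad(a\le k\le b). \tag{10}$$
In particular, $\bar z_b-\rho_{a,b}\bar z_a$ lies within $Cd_b$ of $\Psi(K_a)$.

Cut $[0,t)$ backwards into windows at $t=t_0>t_1>\dots>t_J=0$, so that $T$ changes by at least one on each window except possibly the earliest. Then $T_t-T_{t_i}\ge i$ for $i<J$, and
$$\bar z_t=\rho_{0,t}z_0+\sum_{i<J}\rho_{t_i,t}\big(\bar z_{t_i}-\rho_{t_{i+1},t_i}\bar z_{t_{i+1}}\big).$$
Let $\Psi_i$ belong to the window $[t_{i+1},t_i)$. By Lemma C.1(ii) and (T3), the set
$$\rho_{0,t}K^{\rm in}+\sum_{i<J}\rho_{t_i,t}\Psi_i(K_{t_{i+1}})$$
is $(q+\frac12)$-thin. Its distance from $\bar z_t$ is at most $d_t+C\sum_i\rho_{t_i,t}d_{t_i}\le d_t+C\sum_ie^{-i/2}d_t\le Cd_t$. ∎

### C.4 Closing the estimate

Put
$$\epsilon_t=\|\theta_t-\bar\theta_t\|,\qquad\epsilon^*_t=\max_{k<t}e^{-(T_t-T_k)/4}\epsilon_k,\qquad\chi_t=\kappa e^{-T_t/4}+\epsilon_t^* .$$
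Here $\epsilon_0^*=0$, while $\kappa=0$ in parts (a) and (c) and $\kappa=\|\theta_0\|$ in part (b).

Take the sets of Lemma C.2 with exponent $q+\frac12$. Let $[a,b)$ be one of the windows partitioning $[0,t)$, and choose $\hat z_j\in K_a$ for each channel as in (10).

Fix $p\ge1$. By (T1), there is a projector $\Pi$ of rank at most $p$ with $|\Theta-\Pi\Theta|\le Cp^{-q}$ on $K_a$. As $\zeta$ varies, the vectors $(\langle\zeta,\Pi\Theta(\hat z_j)\rangle)_{j\le n}$ form a subspace $V\subset\mathbb R^n$ of dimension at most $p$. By (5), (7), (10) and Lemma C.1(i), every forward or backward signal of this layer at a step $k\in[a,b)$ has distance from $V$ at most
$$C\Big(p^{-q}+\epsilon_k+\big(\tfrac1n\textstyle\sum_jd_{b,j}^2\big)^{1/2}\Big)\le C\big(p^{-q}+e^{(T_t-T_k)/4}\chi_t\big).$$
Here $d_{b,j}$ is $d_b$ for channel $j$, and the last step uses Minkowski's inequality and (8). The same subspace serves the whole window, however many steps it contains.

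Add the subspaces of the $p$ most recent windows. Their sum has dimension at most $p^2$, and all earlier steps have total weight at most $e^{-p}/\omega$. Also $\sum_kw_{k,t}e^{(T_t-T_k)/2}\le C$. The nonzero vectors entering the sketch of a compressed mode are signals of one hidden layer. Therefore
$$\operatorname{tail}_{p^2}(M_{i,t})\le C(p^{-q}+\chi_t)^2 .$$
Since $q$ is arbitrary, every compressed mode satisfies, for all $q>0$ and $r\ge2$,
$$\operatorname{tail}_{\lfloor r/2\rfloor}(M_{i,t})\le C\big(r^{-q}+\kappa e^{-T_t/4}+\epsilon_t^*\big)^2. \tag{11}$$
This holds for both variants of the algorithm.

At fixed rank, Theorem 2.1 and $\pi_{i,t}\le C$ now give
$$\epsilon_t\le C_2r^{-1/2}\big(r^{-q}+\kappa e^{-T_t/4}+\epsilon_t^*\big).$$
If $C_2r^{-1/2}\le\frac12$, induction on $t$ yields $\epsilon_t\le2C_2r^{-1/2}(r^{-q}+\kappa e^{-T_t/4})$. Theorem 2.1 also gives $\epsilon_t\le Cr^{-1/2}$ for every $r$. This covers the remaining ranks and the minimum in (b), proving (a) and (b).

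For (c), the bound $\Delta_i\le2\tau^2$ gives $\epsilon_t\le C\tau$. By (4) and (11), a doubling from $r=2^j$ requires
$$\tau\le Cj\,2^{-j/2}(r^{-q}+\tau).$$
For $j$ larger than a constant, the prefactor is at most $\frac12$. Doubling then requires $r\le\tau^{-1/q}$. ∎

## Appendix D. Proofs of the approximation and convergence theorems

**Proof of Theorem 3.2.** By Lemma B.2,
$$\|\bar\theta_{t+1}-\theta^\circ_{t+1}\|\le(1+C\lambda_t)\|\bar\theta_t-\theta_t^\circ\|+C\lambda_t\epsilon_t,$$
with $C$ independent of $q$ and $r_0$. Hence $\|\theta_t-\theta_t^\circ\|\le e^{\Lambda T_t}\max_{k\le t}\epsilon_k$. Apply Theorem 3.1(a), and then Lemma B.2 for the outputs. ∎

For Theorem 3.3 we need a better subspace near stationary points.

**Lemma D.1.** *Let $\theta$ be regular and fix a hidden layer. For every $k\ge0$ there is a subspace $V\subset\mathbb R^n$ of dimension at most $k$ with the following property. For all $|\xi|,|\eta|\le H$ and $\iota=1,2$, the vector $n^{-1/2}(g_\iota(z_j(\theta);\xi,\eta))_j$ lies within $C\exp(-ck^{1/m})+C\|\nabla\mathcal L_\omega(\theta)\|$ of $V$.*

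*Proof.* Let $F=Ag$ be the field of the full training set at $\theta$, and put $\gamma_j=\omega z_j+F(z_j)$. Then $\frac1n\sum_j|\gamma_j|^2\le\|\nabla\mathcal L_\omega(\theta)\|^2$.

Regularity bounds $g(z_j)$ and $F(z_j)$. If $|\gamma_j|>1$, we approximate $g(z_j)$ by zero, at cost $C|\gamma_j|$. All other channels satisfy $|z_j|\le R$ for a constant $R$.

Let $\Omega$ be the closed complex $\beta$-neighbourhood of the real ball of radius $R+2/\omega$. For a small constant $\beta$, the maps $g$ and $F$ extend holomorphically and boundedly to $\Omega$. There $DF=AJA^*$, where $J$ multiplies pointwise by a bounded $2\times2$ matrix.

Let $P$ project onto the first $m$ left singular vectors of $A$, and let $Q=\mathrm{Id}-P$. Since $|QA|_0^2\le2H^2/m$, a large constant $m$ gives
$$|DF|_0\le C,\qquad|Q\,DF\,Q|_0\le\omega/2\qquad\text{on }\Omega. \tag{12}$$

Let $\mathcal Z$ be the set of real solutions of $Q(\omega z+F(z))=0$ with $|z|\le R+2/\omega$. If $|\gamma_j|\le1$, the map $y\mapsto-Qz_j-\omega^{-1}QF(z_j+y)$ is a contraction of the ball of radius $2|\gamma_j|/\omega$ in the range of $Q$. So some $\hat z_j\in\mathcal Z$ lies within $2|\gamma_j|/\omega$ of $z_j$. By (7), replacing $z_j$ with $\hat z_j$ changes $g$ by at most $C|\gamma_j|$.

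Subtracting the equations for $z,z'\in\mathcal Z$ and using (12) gives $|z-z'|\le C|P(z-z')|$. For any fixed $\beta'>0$, boundedly many balls of radius $\beta'$ with centres $z^*\in\mathcal Z$ therefore cover $\mathcal Z$.

Choose $\beta'$ small. For complex $x$ in the range of $P$ with $|x|\le2\beta'$, the map
$$y\mapsto-\omega^{-1}Q\big(F(z^*+x+y)-F(z^*)\big)$$
is a contraction of the complex ball of radius $\beta/2$ in the range of $Q$. Its fixed point $y(x)$ is holomorphic in $x$. By uniqueness, every point of $\mathcal Z$ within $\beta'$ of $z^*$ equals $z^*+x+y(x)$ for a real $x$ with $|x|\le\beta'$.

By Cauchy's estimate on complex lines, $g_\iota(z^*+x+y(x))$ is within $C2^{-p}$ of its Taylor polynomial of degree $p$ for $|x|\le\beta'$. Assign each $\hat z_j$ to one ball. Let $V$ consist of the values at the $\hat z_j$ of all piecewise polynomials of degree at most $p$ in $x$, with zeros on the discarded channels. Then $\dim V\le C(p+1)^m$. Take the largest $p$ for which this bound is at most $k$. If there is none, $V=\{0\}$ suffices. ∎

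**Proof of Theorem 3.3.** The $\bar\theta_t$ are regular, and $\|\bar\theta_t\|\le C$ because $\theta_0$ is spread and the gradients are bounded. By Lemma B.2,
$$\bar\theta_{t+1}-\bar\theta_t=-\lambda_t\big(\nabla\mathcal L_\omega(\bar\theta_t)+\beta_t+\nu_t\big). \tag{13}$$
Here $\beta_t=\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\bar\theta_t)$ has norm at most $C\epsilon_t\le C$, and the sampling errors $\nu_t$ are bounded martingale differences.

Put $\mathsf g_t=\mathbb E\|\nabla\mathcal L_\omega(\bar\theta_t)\|^2$ and $\mathsf e_t=\mathbb E\epsilon_t^2$. Unmarked sums below run over a fixed initial segment of steps.

On bounded sets of regular parameters, $\nabla\mathcal L_\omega$ is bounded and Lipschitz. Thus (13) gives
$$\mathbb E\mathcal L_\omega(\bar\theta_{t+1})\le\mathbb E\mathcal L_\omega(\bar\theta_t)-\tfrac12\lambda_t\mathsf g_t+C\lambda_t\mathsf e_t+C\lambda_t^2,$$
and summation yields
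$$\sum\lambda_t\mathsf g_t\le C\Big(1+\sum\lambda_t^2+\sum\lambda_t\mathsf e_t\Big). \tag{14}$$

Apply Lemma D.1 at $\bar\theta_t$ with dimension $\lfloor r/2\rfloor$. By (5) and (7), each signal at a step $k<t$ is within $C\|\theta_k-\bar\theta_t\|$ of a vector covered by that lemma. Theorem 2.1 therefore gives
$$\mathsf e_t\le\frac Cr\Big(e^{-cr^{1/m}}+\mathsf g_t+\sum_{k<t}w_{k,t}\,\mathbb E\|\theta_k-\bar\theta_t\|^2\Big). \tag{15}$$

Set $\mathsf c_i=\lambda_i(\mathsf g_i+\mathsf e_i)+\lambda_i^2$. Sum (13) from $k$ to $t-1$. Cauchy–Schwarz and orthogonality of martingale differences give
$$\mathbb E\|\theta_k-\bar\theta_t\|^2\le2\mathsf e_k+C(1+T_t-T_k)\sum_{k\le i<t}\mathsf c_i .$$
By (8), the sum in (15) is at most $C\sum_{i<t}e^{-(T_t-T_i)/2}\mathsf c_i$. Multiply (15) by $\lambda_t$, sum, and use (8) again:
$$\sum\lambda_t\mathsf e_t\le\frac Cr\Big(e^{-cr^{1/m}}\sum\lambda_t+\sum\lambda_t(\mathsf g_t+\mathsf e_t)+\sum\lambda_t^2\Big).$$
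For $r$ larger than a constant, combining this with (14) gives
$$\sum\lambda_t(\mathsf g_t+\mathsf e_t)\le C\Big(1+\sum\lambda_t^2+e^{-cr^{1/m}}\sum\lambda_t\Big).$$
The theorem follows because $\mathbb E\|\nabla\mathcal L_\omega(\theta_t)\|^2\le C(\mathsf g_t+\mathsf e_t)$. For the remaining $r$, it holds after enlarging $C$, since the gradients are bounded. ∎

## Appendix E. Proof of Proposition 3.4

In both parts take $\lambda_0=1/\omega$, so that $\bar W_1=-G_0/\omega$.

(a) Take $W_0=0$, $d\ge2$ and $G_0=\frac1{2r}\sum_{\nu\le2r}e_\nu^{\otimes d}$. Every unfolding of $\bar W_1$ has $2r$ singular values equal to $1/(2r\omega)$. Its distance from rank $r$ is $1/(2\omega\sqrt r)$.

(b) Take one pixel, $s=1$, width $n=2r$, input dimension $n+2$, and a sample loss equal to the scalar output. Initialize $u_j=(j/n,1,0)$ and $v_j=1$. Use the batch
$$x_i=\tfrac12\big(1,\ -(i-\tfrac12)/n,\ e_i\big),\qquad i=1,\dots,n.$$
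Then $u_j\cdot x_i$ is never zero, and it is positive exactly when $j\ge i$.

The last $n$ columns of the gradient of $W^1$ form the matrix $\frac12n^{-3/2}(\mathbf 1_{j\ge i})_{j,i}$. The triangular matrix of ones has a bidiagonal inverse of spectral norm at most two, so all its singular values are at least $\frac12$. Hence the distance of $\bar W_1^1$ from rank $r$ is at least
$$\frac{\sqrt{n-r}}{4\omega n^{3/2}}\ge\frac1{12\,\omega r}.$$
Since $\bar\theta_1=\theta_1^\circ$, this bounds both the backward and the forward error. ∎
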